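# TRAINING ONE-DIMENSIONAL GRAPH NEURAL NETWORKS IS NP-HARD ON A SINGLE FIXED GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the computational complexity of training one-dimensional ReLU-activated graph neural networks (GNNs). Ganian, Rocton and Wietheger proved this problem NP-hard for $L_p$ errors with $p<1$, using a positive error bound and graphs that grow with the input. Our main result is that the problem is already NP-hard on *one fixed graph*. This holds for exact training, and hence for every $L_p$ error and every multiplicative approximation ratio. In particular, no parameterization by the structure of the graph alone can give tractability unless P = NP. We also prove that, on the same graph, it is undecidable whether a network of some depth fits the data. Finally, we show that exact training is NP-hard on paths, which answers a question of those authors about acyclic graphs.

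## 1 INTRODUCTION

Graph neural networks (GNNs) are a standard tool for learning from relational data, but much less is known about the complexity of training them than about classical neural networks. For the latter, the literature offers NP-hardness in very restricted settings (Blum & Rivest, 1992; Froese & Hertrich, 2023), $\exists\mathbb R$-completeness (Abrahamsen et al., 2021; Bertschinger et al., 2023) and tractable classes of architectures (Brand et al., 2023). For GNNs, Kiani et al. (2024) proved NP-hardness for a shallow model with a graph-level output.

The work closest to ours is that of Ganian, Rocton & Wietheger (2025). They singled out 1-dimensional GNNs as the case in which hardness cannot be inherited from classical networks. Their main theorem states that training such GNNs with ReLU activation is NP-hard for $L_p$ errors with $p\in[0,1)$. The reduction encodes a formula in the graph and uses contradictory labels to force discrete choices, so it needs growing graphs, a positive error bound and a concave error. They asked which classes of graphs admit efficient training, whether acyclic graphs do, and what happens for errors such as $L_2$.

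MODEL AND FORMALIZATION. We work in the model of Ganian et al. (2025), which follows Kipf & Welling (2017). Each vertex of an undirected graph holds one real number. A layer aggregates these numbers over closed neighborhoods, multiplies by a weight, adds a bias and applies ReLU. The weight and bias are shared by all vertices. The training problem, ReLU-GNNT, asks whether they can be chosen in each layer so that the error on the labeled vertices is at most a given bound $t$. An error function is *honest* if it vanishes exactly when all labels are met; this includes $L_p$ for all $p\ge0$.

RESULTS AND TECHNICAL CONTRIBUTION. Our main result removes all three requirements of the earlier reduction.

**Theorem 1.** *There is a connected regular graph $\mathcal G^*$ such that 1-dimensional* ReLU-GNNT *restricted to the graph $\mathcal G^*$ and the error bound $t=0$ is* NP-*hard. This holds for every honest error function and for each of* SUM, MEAN *and* SPECTRAL *aggregation.*

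Thus the problem is para-NP-hard for every graph parameter, including the number of vertices. Since $t=0$, the optimal error also cannot be approximated within any factor in polynomial time unless P = NP.

A fixed graph has no room for variable or clause gadgets. We instead make the GNN simulate a machine, with layers playing the role of time. There are two obstacles. First, the trainer chooses two new real numbers in every layer, and we have only constantly many labels with which to control all of them. Our *clock gadget* uses nine label values to force, up to normalization, one periodic sequence of parameters at any depth. Second, edges are undirected, so each signal flows back to its source. Our *ring gadget* uses the alternating signs forced by the clock to erase this backward flow. One bias is left free, and its digits encode a satisfying assignment.

Several ingredients come from the theory of recurrent networks. The simulation of stacks is that of Siegelmann & Sontag (1995). Šíma, Orponen & Antti-Poika (2000) showed that symmetric analog networks are universal when supplied with an external clock. Bournez, Cohen & Wurm (2026) used a register that permanently flags invalid digits to prove NP-hardness and undecidability of reachability for iterated ReLU networks, and we use the same device. In all these works the weights are prescribed. In our setting they must be forced by the labels.

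We obtain two further lower bounds.

**Supplementary Result 1.** On $\mathcal G^*$, it is undecidable whether a 1-dimensional GNN of *some* depth fits given data, even when the labels are fixed (Theorem 7). On edgeless graphs, by contrast, depth three always suffices (Ganian et al., 2025, proof of Proposition 7).

**Supplementary Result 2.** The graph $\mathcal G^*$ is dense, so Theorem 1 does not address acyclic graphs. A separate reduction shows that exact training is NP-hard on paths (Theorem 8).

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(0,x)$, applied entrywise to vectors. The all-ones vector, all-ones matrix, identity matrix and unit vectors are $\mathbf 1$, $J$, $I$ and $e_i$. Block-diagonal sums are denoted by $\oplus$.

Given a graph $\mathcal G=(\mathcal V,\mathcal E)$ and data $H^{(0)}=X$, a 1-dimensional GNN of depth $d$ computes

$$H^{(\ell)}_v=\Big(w_\ell\sum_{u\in N[v]}c_{uv}H_u^{(\ell-1)}+b_\ell\Big)^+\qquad(\ell\in[d]).$$

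Here $N[v]$ is the closed neighborhood of $v$. The coefficient $c_{uv}$ is $1$ for SUM, $1/|N[v]|$ for MEAN, and $(|N[u]|\,|N[v]|)^{-1/2}$ for SPECTRAL. We call the argument of $(\cdot)^+$ the *preactivation*. For $t=0$, all honest error functions give the same problem.

---
Exact 1-dimensional ReLU-GNNT

**Input:** A graph $\mathcal G$, a depth $d$ in unary, data $X\in\mathbb Q^{\mathcal V}$, and labels $Y\in\mathbb Q^{\mathcal Y}$ on a set $\mathcal Y\subseteq\mathcal V$.

**Question:** Do there exist real $w_1,b_1,\dots,w_d,b_d$ with $H_v^{(d)}=Y_v$ for all $v\in\mathcal Y$?

---

Rational numbers are encoded in binary. The unary depth agrees with Ganian et al. (2025), whose input lists the dimension of each layer. Proofs omitted from the main text are in Appendix A.

## 3 RELATION TO SYMMETRIC RECURRENT NETWORKS

We first replace graphs by matrices whose entries may have either sign. Call a matrix $M$ *balanced* if it is rational and symmetric and $M\mathbf 1=0$. A *run* of $M$ of length $d$ from $x^{(0)}$ is a sequence

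$$x^{(\ell)}=\big(s_\ell Mx^{(\ell-1)}+\beta_\ell\mathbf 1\big)^+,\qquad s_\ell\in\{-1,1\},\quad\beta_\ell\in\mathbb R,\quad\ell\in[d].$$

We put $\sigma_\ell=s_1\cdots s_\ell$ and $\sigma_0=1$. The run is *standard* if $s_\ell=(-1)^{\ell-1}$ and $\beta_\ell=3$ for all $\ell$. In that case $\sigma_1,\sigma_2,\dots$ repeats the pattern $+,-,-,+$.

**Proposition 2.** *For every balanced $N\times N$ matrix $M$, there is a connected regular graph $\mathcal G_M$ with a partition of its vertices into classes $V_1,\dots,V_N$ such that the following holds. Let $x\in\mathbb Q^N$ and $O\subseteq[N]$, and let $y\in\mathbb Q^O$ be non-constant. Give the vertices of $V_i$ the data $x_i$ and, if $i\in O$, the label $y_i$. For each of the three aggregations, this is a yes-instance at depth $d$ if and only if some run of length $d$ from $x$ and some $\kappa>0$ satisfy $\kappa x_i^{(d)}=y_i$ for all $i\in O$.*

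The idea is to make $M$ positive by adding a multiple of $J$, whose effect the bias can absorb. A direct sum of balanced matrices is balanced, and its blocks share only the parameters $s_\ell$, $\beta_\ell$ and $\kappa$. We may therefore design gadgets one block at a time.

## 4 TRAINING ON A FIXED GRAPH IS NP-HARD

Our first gadget bounds the biases from below and fixes the scale $\kappa$. Let $a=(-3,-1,1,3)$. For rational $\lambda>0$, the *guard* is the balanced $4\times4$ matrix $\Gamma_\lambda=\lambda(I-J/4)$.

**Lemma 3.** *Consider a run of $\Gamma_\lambda$ of length $d\geq1$ from $\rho a+\gamma\mathbf 1$, where $\rho>0$ and $\gamma\in\mathbb R$.*

1. *If $\beta_\ell\ge3\lambda^\ell\rho$ for all $\ell\in[d]$, then $x^{(\ell)}=\sigma_\ell\lambda^\ell\rho a+\beta_\ell\mathbf 1$ for all $\ell\in[d]$.*
2. *If $\kappa x^{(d)}=\lambda^d\rho a+3\cdot\mathbf 1$ with $\kappa>0$, then $\kappa=1$ and $\beta_\ell\ge3\lambda^\ell\rho$ for all $\ell\in[d]$.*

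With $v=(2,-1,-1)$, we define the *clock* and its state by

$$C=\Gamma_1\oplus\frac34\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus\frac13vv^\top,\qquad c=\big(0,2,4,6\mid12,0\mid\tfrac{927}{17},0,0\big).$$

**Lemma 4.** *Let $\kappa>0$. A run of $C$ of length $d\ge1$ from $c$ satisfies $\kappa x^{(d)}=c$ if and only if $\kappa=1$, the run is standard, and $4$ divides $d$.*

*Proof.* Suppose that $\kappa x^{(d)}=c$. Lemma 3, applied to the first block, gives $\kappa=1$ and $\beta_\ell\ge3$ for all $\ell$.

Let $\delta_\ell$ be the absolute difference of the two entries of the second block. Their preactivations are $\beta_\ell\pm\frac34\delta_{\ell-1}$, so

$$\delta_\ell=\min\big(\tfrac32\delta_{\ell-1},\ \beta_\ell+\tfrac34\delta_{\ell-1}\big).$$

If $\delta_{\ell-1}\ge12$, then $\delta_\ell\ge12$, with equality exactly when $\delta_{\ell-1}=12$ and $\beta_\ell=3$. Since $\delta_0=\delta_d=12$, every $\beta_\ell$ equals $3$.

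Now restrict $x^{(\ell)}$ to the third block and write $v^\top x^{(\ell)}=6\sigma_\ell r_\ell$, so that $r_0=309/17$. The preactivation in step $\ell$ is $3\cdot\mathbf 1+2\sigma_\ell r_{\ell-1}v$. Provided that $r_{\ell-1}\ge3/2$, we obtain

$$\begin{aligned}
\sigma_\ell=+1:&\quad x^{(\ell)}=(3+4r_{\ell-1},\,0,\,0),& r_\ell&=1+\tfrac43r_{\ell-1},\\
\sigma_\ell=-1:&\quad x^{(\ell)}=(0,\,3+2r_{\ell-1},\,3+2r_{\ell-1}),& r_\ell&=1+\tfrac23r_{\ell-1}.
\end{aligned}$$

By induction, every $r_\ell$ is at least $3/2$ and is a quotient of odd integers. The numerator of $r_\ell-1$ in lowest terms is therefore divisible by $4$ exactly when $\sigma_\ell=+1$. Hence $r_\ell$ determines both $\sigma_\ell$ and $r_{\ell-1}$. The recurrence has the cycle

$$\tfrac{309}{17}\xrightarrow{+}\tfrac{429}{17}\xrightarrow{-}\tfrac{303}{17}\xrightarrow{-}\tfrac{219}{17}\xrightarrow{+}\tfrac{309}{17}.$$

As $x^{(d)}=x^{(0)}$ and $r_d>0$, we have $r_d=r_0$. Reading backwards, the whole run follows this cycle. Thus $4\mid d$ and the $\sigma_\ell$ repeat $+,-,-,+$, which means that the run is standard.

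Conversely, in a standard run the first block equals $\sigma_\ell a+3\cdot\mathbf 1$, the second equals $(6+6\sigma_\ell,6-6\sigma_\ell)$, and the third follows the cycle. So the run returns to $c$ every four steps. □

The next gadget carries out a directed computation during a standard run. It consists of four groups of coordinates arranged in a ring. Each group has a large *token* coordinate, which suppresses all groups except the next one.

**Lemma 5.** *Let $A_0,\dots,A_3\in\mathbb Q^{m\times m}$ and $\Lambda=3m+4$. There is a balanced matrix $R$ with kernel $\mathbb R\mathbf 1$, indexed by the groups $\{j\}\times\{0,\dots,m\}$ for $j\in\mathbb Z_4$ and one extra coordinate, with the following property. In the standard run from $p_0e_{(0,0)}$ with any $p_0\ge3$, the vector $x^{(\ell)}$ vanishes outside group $\ell\bmod4$. On that group it equals $(p_\ell,y^{(\ell)})\in\mathbb R\times\mathbb R^m$, where $y^{(0)}=0$ and*

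$$y^{(\ell+1)}=\big(A_{\ell\bmod4}\,y^{(\ell)}+\Lambda p_\ell e_1+3\cdot\mathbf 1\big)^+.\tag{1}$$

*Proof.* For rational parameters $\alpha\ge1$ and $\eta\in[0,1]$, to be chosen below, set

$$F_j=\begin{pmatrix}\alpha&\mathbf 1^\top\\\Lambda e_1&A_j\end{pmatrix}.$$

Define $R_0$ on the four groups by letting its block in row $i$ and column $j$ be

$$(-1)^j\cdot\begin{cases}F_j&i=j+1,\\-F_{j-1}^\top&i=j-1,\\-J&i=j+2,\\-J-\eta I&i=j.\end{cases}$$

This matrix is symmetric. Put $R=E^\top R_0E$ with $E=(I\mid-\mathbf 1)$. Then $R$ is balanced and extends $R_0$ by the extra coordinate.

Let $\gamma_{j,i}$ be $(-1)^j$ times the sum of column $(j,i)$ of $R_0$. Then

$$\gamma_{j,0}=(\alpha+\Lambda)-(\alpha+m)-2(m+1)-\eta=2-\eta\ge1.$$

For $i\ge1$, the value $\gamma_{j,i}$ does not depend on $\alpha$. Fix an integer $K\ge\Lambda$ that bounds the absolute values of all entries of the $A_j$ and of all $\gamma_{j,i}$ with $i\ge1$ and $\eta\in[0,1]$. Set $\alpha=1+K(m+\Lambda)$. The determinant of $R_0$ is a polynomial in $\eta$ with leading coefficient $\pm1$, so we can choose $\eta$ to make $R_0$ invertible. Then $\ker R=\ker E=\mathbb R\mathbf 1$.

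We prove the claim by induction, together with the invariant

$$p_\ell\ge3+K\|y^{(\ell)}\|_1.\tag{2}$$

Both hold for $\ell=0$. Suppose that $x^{(\ell)}$ equals $(p,y)\ge0$ on group $j=\ell\bmod4$, vanishes elsewhere, and satisfies (2). The next sign is $(-1)^j$. The preactivations outside group $j+1$ are as follows.

- In groups $j$ and $j+2$, they are at most $3-p\le0$.
- In group $j-1$, they are at most $3-p+K\|y\|_1\le0$, since all entries in the top row of $F_{j-1}$ are at least $1$.
- At the extra coordinate, the preactivation is $3-\gamma_{j,0}p-\sum_{i\ge1}\gamma_{j,i}y_i\le3-p+K\|y\|_1\le0$.

On group $j+1$, we obtain $p'=\alpha p+\|y\|_1+3$ and the vector $y'$ given by (1). By (2),

$$\|y'\|_1\le mK\|y\|_1+\Lambda p+3m\le(m+\Lambda)p.$$

Therefore $p'\ge3+\alpha p\ge3+K\|y'\|_1$, which completes the induction. □

We use the ring to simulate a *stream machine*. This is a deterministic machine with finitely many states and two initially empty binary stacks. In each step it reads one new input bit and inspects the top of each stack, or sees that the stack is empty. It then changes state and, for each stack, pushes a bit, pops a bit or does nothing. Empty stacks are never popped, and the accepting state is never left. A finite word is *accepted* if the machine is in the accepting state after reading it.

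For $\omega\in\{0,1\}^T$, define

$$\operatorname{val}(\omega)=\sum_{i=1}^T2\omega_i3^{-i},\qquad I_\omega=[\operatorname{val}(\omega),\operatorname{val}(\omega)+3^{-T}].$$

These are the intervals in the construction of the Cantor set. Distinct words of equal length have disjoint intervals, and $I_\omega\subseteq I_u$ whenever $u$ is a prefix of $\omega$.

**Lemma 6.** *For every stream machine, there are a balanced matrix $R$ of order $N\ge5$ with kernel $\mathbb R\mathbf 1$ and coordinates $\tau,o_1,o_2$ such that the following holds for all $z\in[0,1]$. The standard run from $(100+z)e_\tau$ has $x^{(4)}_{o_2}=0$, and for every $T\ge0$,*

$$\big(x^{(4T+8)}_{o_1},x^{(4T+8)}_{o_2}\big)=(0,1)\iff z\in I_\omega\text{ for some accepted }\omega\in\{0,1\}^T.$$

We can now assemble the reduction.

**Theorem 1.** *There is a connected regular graph $\mathcal G^*$ such that 1-dimensional* ReLU-GNNT *restricted to the graph $\mathcal G^*$ and the error bound $t=0$ is* NP-*hard. This holds for every honest error function and for each of* SUM, MEAN *and* SPECTRAL *aggregation.*

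*Proof.* Encode a binary word $h=h_1\cdots h_k$ as $\langle h\rangle=1h_1\cdots1h_k0$. Fix a stream machine that first reads such a code and stores $h$, and then proceeds as follows.

- If $h=0\varphi$ for a Boolean formula $\varphi$, it takes the next input bits as an assignment and accepts if they satisfy $\varphi$.
- If $h=1\psi$, it simulates a universal Turing machine on $\psi$ and accepts if that machine halts.

All other input bits are ignored. The second case will be needed only in Section 5. Two stacks simulate a Turing machine with polynomial overhead. Hence, given $\varphi$ and $u=\langle0\varphi\rangle$, we can compute a polynomially bounded $T\ge|u|$ such that $\varphi$ is satisfiable exactly when some word of length $T$ with prefix $u$ is accepted.

Take $R,N,\tau,o_1,o_2$ from Lemma 6, let $\lambda=1/100$, and define

$$M=\Gamma_\lambda\oplus C\oplus R,\qquad\mathcal G^*=\mathcal G_M.$$

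This graph does not depend on $\varphi$. We reduce from SAT, specifying data and labels per coordinate as in Proposition 2.

*Construction.* Let $[P_1,P_2]=100+I_u$, and set

$$d=4T+9,\qquad B=P_1-P_2/N\in[79,101],\qquad\rho=100B/3.$$

- The guard receives data $\rho a$ and labels $\lambda^d\rho a+3\cdot\mathbf 1$.
- The clock receives data $x_C=(a\mid4,-4\mid\frac{309}{34}v)$ and labels $c$.
- The ring receives data $x_R$ satisfying $Rx_R=P_2(e_\tau-\mathbf 1/N)$. We take $x_R$ to be $P_2$ times a fixed rational vector, which exists because the range of $R$ is $\mathbf 1^\perp$. Only $o_1$ and $o_2$ are labeled, with $0$ and $1$ respectively.

The instance can be computed in polynomial time.

*The first layer.* Consider any run from these data with $\beta_1\ge B$. We claim that on the blocks $C\oplus R$,

$$x^{(1)}\equiv s_1\,(c,\,pe_\tau)\pmod{\ker(C\oplus R)}\quad\text{for some }p\in[P_1,P_2].\tag{3}$$

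For the clock, put $\bar c=Cx_C=(a\mid6,-6\mid\frac{309}{17}v)$. Its entries have absolute value below $37<B$, so $x^{(1)}=s_1\bar c+\beta_1\mathbf 1$ on this block. Direct calculation gives $C\bar c=Cc$, as (3) requires.

For the ring there are two cases. If $s_1=1$, then $x^{(1)}=P_2e_\tau+(\beta_1-P_2/N)\mathbf 1$, and we take $p=P_2$. If $s_1=-1$, put $\gamma=\beta_1+P_2/N\ge P_1$. Then $x^{(1)}=\gamma\mathbf 1-\min(\gamma,P_2)e_\tau$, and we take

$$p=\min(\beta_1+P_2/N,\;P_2).\tag{4}$$

This proves (3). Consequently, on $C\oplus R$, the vectors $x^{(2)},\dots,x^{(d)}$ form a run of length $4T+8$ from $(c,pe_\tau)$, with signs $s_1s_2,s_3,\dots,s_d$ and biases $\beta_2,\dots,\beta_d$. We call it the *shifted run*.

*Soundness.* Suppose that a run matches the labels after scaling by some $\kappa>0$. Lemma 3 gives $\kappa=1$ and $\beta_1\ge3\lambda\rho=B$, so (3) applies. By Lemma 4, the shifted run is standard. By Lemma 6, $p-100\in I_\omega$ for an accepted word $\omega$ of length $T$. Since $p-100$ also lies in $I_u$, the word $\omega$ has prefix $u$. Thus $\varphi$ is satisfiable.

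*Completeness.* Suppose that $\varphi$ is satisfiable, and let $\omega$ be an accepted word of length $T$ with prefix $u$. Choose $s_1=-1$ and $\beta_1=100+\operatorname{val}(\omega)-P_2/N\ge B$. By (4), we have $p=100+\operatorname{val}(\omega)$. Choose the remaining parameters so that the shifted run is standard. Lemmas 4 and 6 show that the labels of the clock and the ring are met.

Finally, $\sigma_d=1$, because it is the product of the $4T+8$ standard signs. Also $\beta_\ell=3>B/100\ge3\lambda^\ell\rho$ for $\ell\ge2$. By Lemma 3, the labels of the guard are met as well. Proposition 2 completes the proof for all three aggregations. □

Both the depth and the bit length of the numbers grow in this reduction, and on a fixed graph neither can be avoided unless P = NP. For constant depth, Theorem 5 of Ganian et al. (2025) gives a polynomial-time algorithm. If numerators and denominators are written in unary, there are only polynomially many instances of each length, and NP-hardness of such a sparse language implies P = NP (Mahaney, 1982).

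## 5 UNBOUNDED DEPTH AND ACYCLIC GRAPHS

SUPPLEMENTARY RESULT 1. The labels of the clock do not depend on the depth. This allows us to treat the variant in which the trainer also chooses the number of layers.

**Theorem 7.** *For each of the three aggregations, there are fixed labels on $\mathcal G^*$ for which it is undecidable, given rational data, whether a 1-dimensional* ReLU-*activated GNN of some depth fits them exactly. In particular, the smallest such depth, when one exists, has no computable upper bound in terms of the bit length of the data.*

*Proof.* Given an input $\psi$ of the universal Turing machine, let $u=\langle1\psi\rangle$. Use data $0$ on the guard, $c$ on the clock and $(100+\operatorname{val}(u))e_\tau$ on the ring. Use labels $3\cdot\mathbf 1$ on the guard, $c$ on the clock and $(0,1)$ on $(o_1,o_2)$.

By Lemma 4, the clock labels are met exactly when $\kappa=1$, the run is standard and $4\mid d$. Every such run also meets the guard labels. By Proposition 2 and Lemma 6, a suitable depth therefore exists if and only if $\operatorname{val}(u)\in I_\omega$ for some accepted $\omega$. The words whose intervals contain $\operatorname{val}(u)$ are the prefixes of $u000\cdots$, and one of these is accepted exactly when the universal machine halts on $\psi$.

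For each given depth, the problem is a sentence in the decidable theory of the reals. A computable bound on the depth would thus decide the halting problem. □

SUPPLEMENTARY RESULT 2. On a path, we can view each layer as averaging followed by clipping at a threshold. We design parts of the path that are sensitive only to a few chosen thresholds, and use them to impose equations.

**Theorem 8.** *1-dimensional* ReLU-GNNT *with $t=0$ is* NP-*hard on paths, for every honest error function and each of* SUM, MEAN *and* SPECTRAL *aggregation.*

*Proof.* Like Ganian et al. (2025), we reduce from the NP-hard problem POSITIVE 1-IN-3-SAT (Schaefer, 1978). It asks for an assignment making exactly one variable true in each of a given set of triples, called clauses.

*An intermediate system.* We use unknowns $u_1,\dots,u_n\ge0$, with two consecutive unknowns per variable and three per clause. A variable with unknowns $u_i,u_{i+1}$ receives the equations

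$$u_i+u_{i+1}=1,\qquad\max(u_i,u_{i+1})+\max(u_i,u_{i+1})=2.$$

They say that $u_i$ is Boolean and $u_{i+1}$ is its negation. Each of the unknowns $u_j,u_{j+1},u_{j+2}$ of a clause is made equal to one of its three variables, by requiring that its sum with that variable's negation be $1$. We then add

$$\max(u_j,u_{j+1})+u_{j+2}=1,\qquad u_j+\max(u_{j+1},u_{j+2})=1.$$

For Boolean values, these hold exactly when precisely one of the three is $1$. So the system is solvable if and only if the formula is a yes-instance. Writing $u_S=\max_{i\in S}u_i$, every equation has the form

$$u_S+u_{S'}=h,\qquad h\in\{1,2\},\tag{5}$$

where each of $S,S'$ is a singleton or a pair of consecutive indices. Every unknown occurs in an equation.

*Construction.* Set $d=3n+3$ and $L=(n+1)^2+1$, and define

$$g(k)=k(2n+2-k),\qquad a_S(k)=g(k)+(k-\min S)(k-\max S).$$

The function $a_S$ is affine with slope at least $2$. It equals $g$ on $S$ and is at least $g+1$ at all other integers. In particular, $a_S(k)\ge L$ for $k\ge n+1$. Also, $g(k)+1\le L-1$ for $k\in[n]$.

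A *window* is a path on $2d+1$ vertices in which only the center is labeled. The *level* of one of its vertices is $d$ minus the distance to the center. The *cone* at layer $\ell$ consists of the vertices of level at least $\ell$, and its *tips* are those of level exactly $\ell$. Only features in the cones affect the final feature of the center.

We concatenate all windows and attach one extra vertex, with data $0$, at each end. All window vertices then have degree two. On the cones, MEAN and SPECTRAL thus both apply the operator $P$ that averages three consecutive values, while SUM applies $3P$. After rescaling weights, it suffices to consider $P$.

For each equation (5), create a *test window*. A vertex of level $k$ receives data $a_S(k)$ in the left half, including the center, and $a_{S'}(k)$ in the right half. Let $\bar z^{(\ell)}=P^\ell X$ on the cones. Label the center with its value in $\bar z^{(d)}$ plus $3^{-d}h$.

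Let $U$ be an integer exceeding $L$ and all these data. Add four *calibration windows* with constant data $L-1$, $L$, $U$ and $U+1$, each labeled with its own constant. The construction takes polynomial time.

*Normal form of a solution.* Consider an exact fit. No weight is zero, since otherwise all centers would end with the same feature. Put

$$\kappa_\ell=w_1\cdots w_\ell,\qquad c_0=0,\qquad c_\ell=w_\ell c_{\ell-1}+b_\ell,\qquad\theta_\ell=-c_\ell/\kappa_\ell.$$

Let $z^{(0)}=X$ and $z^{(\ell)}=(H^{(\ell)}-c_\ell)/\kappa_\ell$. On the cones, $z^{(\ell)}$ equals $\max(Pz^{(\ell-1)},\theta_\ell)$ if $\kappa_\ell>0$, and $\min(Pz^{(\ell-1)},\theta_\ell)$ if $\kappa_\ell<0$.

The four calibration values must stay distinct. As long as the middle two are $L$ and $U$, a maximum with $\theta_\ell>L$ would merge the lowest two, and a minimum with $\theta_\ell<U$ would merge the highest two. By induction, neither occurs and the middle two values never change. Their labels then give $\kappa_d=1$ and $c_d=0$.

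Values in test windows never exceed $U$, so the minimum operations have no effect there. Redefining $\theta_\ell=-\infty$ for those layers, the test windows satisfy

$$z^{(\ell)}=\max(Pz^{(\ell-1)},\theta_\ell),\qquad\theta_\ell\le L,\qquad H^{(d)}=z^{(d)}.\tag{6}$$

*Analysis of a test window.* Assume (6), and define $u_\ell=3^\ell(\theta_\ell-g(\ell))^+$ for $\ell\in[n]$. The *excess* $\varepsilon^{(\ell)}=z^{(\ell)}-\bar z^{(\ell)}$ is nonnegative and satisfies

$$\varepsilon^{(0)}=0,\qquad\varepsilon^{(\ell)}=\max\big(P\varepsilon^{(\ell-1)},\ \theta_\ell-\bar z^{(\ell)}\big).\tag{7}$$

Let $D$ be $3^d$ times the final excess at the center, so that the label is met exactly when $D=h$. We claim that

$$D\ge\max(u_S,u_{S'}),\qquad\text{and}\qquad D=u_S+u_{S'}\ \text{ if all }u_\ell\le2.\tag{8}$$

First consider a cone vertex of level $k$ at a layer $\ell\le n+1$. If $k+\ell<d$, its value in $\bar z^{(\ell)}$ is $a_S(k)$ or $a_{S'}(k)$, according to its side, because $P$ preserves affine functions. Otherwise, that value is an average of data at levels at least $k-\ell\ge d-2\ell\ge n+1$, and is at least $L$. This has three consequences:

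- For $\ell\le n$, the tips have $\bar z^{(\ell)}$-values $a_S(\ell)$ and $a_{S'}(\ell)$.
- For $\ell\le n$, all other cone vertices have $\bar z^{(\ell)}\ge g(\ell)+1$.
- For $\ell=n+1$, and hence in all later layers, all cone vertices have $\bar z^{(\ell)}\ge L$.

Let $f_\ell$ be $3^\ell$ times the excess at the left tip, so that $f_d=D$. By (7), the sequence $f_\ell$ is nondecreasing, and $f_\ell\ge u_\ell$ for $\ell\in S$. Together with the symmetric statement on the right, this proves the inequality in (8).

Now suppose that all $u_\ell\le2$. Then $\theta_\ell\le g(\ell)+1$ for $\ell\in[n]$. The second term in (7) can thus be positive only at the left tip for $\ell\in S$, or at the right tip for $\ell\in S'$. A cone vertex that is not a tip depends only on non-tips of the previous cone, so by induction it has excess zero. For $\ell<d$, it follows that $f_\ell=\max(f_{\ell-1},u_\ell)$ if $\ell\in S$, and $f_\ell=f_{\ell-1}$ otherwise. Hence $f_{d-1}=u_S$, and the corresponding value on the right is $u_{S'}$. The last layer adds these two contributions, which proves (8).

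*Correctness.* In an exact fit, the inequality in (8) gives $u_\ell\le2$ for every $\ell$. The equality in (8) then shows that $u$ solves all equations (5).

Conversely, take a solution $u$ of the system, which is necessarily Boolean. Set $\theta_\ell=g(\ell)+3^{-\ell}u_\ell$ for $\ell\in[n]$, and $\theta_\ell=0$ for $\ell=0$ and $\ell>n$. Choose $w_\ell=1$ and $b_\ell=\theta_{\ell-1}-\theta_\ell$. Then (6) holds in all windows. Every threshold is at most $L-1$, so the calibration labels are met. The test labels are met by (8). □

For MEAN and SPECTRAL, the maximum degree two in Theorem 8 is optimal unless P = NP. In a graph of maximum degree one, we may replace the data on each edge by their average and delete the edge. Exact training on the resulting edgeless graph takes polynomial time (Ganian et al., 2025, Theorem 8).

## 6 CONCLUDING REMARKS

Training 1-dimensional GNNs is hard even when the graph carries no information about the instance, and also when the graph is a path. Both results hold for all honest error functions. Unlike the reduction of Ganian et al. (2025), ours use numbers of polynomial bit length, so they leave room for algorithms that exploit bounded precision or tolerate additive error on normalized data.

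We have not tried to minimize $\mathcal G^*$. It would be interesting to know how small a hard graph can be, and whether it can be a tree. Another question is whether Theorem 1 extends to injective activations such as Leaky ReLU, since our guard and ring both rely on the ability of ReLU to erase information.

## A APPENDIX: FULL PROOFS

PROOF OF PROPOSITION 2

*Proof.* Choose positive integers $D$ and $k$ such that all $r_{ij}=k+DM_{ij}$ are positive integers, and an integer $q>2\max r_{ij}$. Let $V_i=\{i\}\times\mathbb Z_q$. Join distinct vertices $(i,\mu)$ and $(j,\nu)$ when $\mu-\nu$ is congruent modulo $q$ to one of $-r_{ij},\dots,r_{ij}$.

This graph is undirected because $M$ is symmetric, and connected because all $r_{ij}\ge1$. The closed neighborhood of a vertex of $V_i$ contains exactly $2r_{ij}+1$ vertices of $V_j$. Since $M\mathbf 1=0$, every closed neighborhood has size $N(2k+1)$. So the graph is regular, the three aggregations differ only by a constant factor, and it suffices to treat SUM.

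Features remain constant on each class. Their values $h^{(\ell)}\in\mathbb R^N$ satisfy

$$h^{(\ell)}=\big(2Dw_\ell Mh^{(\ell-1)}+b'_\ell\mathbf 1\big)^+,\qquad b'_\ell=b_\ell+w_\ell(2k+1)\mathbf 1^\top h^{(\ell-1)}.$$

By choosing the $b_\ell$ in order, we can realize any sequence of values $b'_\ell$.

Suppose that the labels are met. If some $w_\ell$ were zero, then $h^{(\ell)}$ and all later vectors would be multiples of $\mathbf 1$, contradicting that $y$ is non-constant. We now normalize the weights, much as in Lemma 4 of Ganian et al. (2025). With $\kappa_\ell=\prod_{i\le\ell}2D|w_i|$, the vectors $h^{(\ell)}/\kappa_\ell$ form a run, and $\kappa=\kappa_d$ is as required.

Conversely, given a run and $\kappa$, take $w_\ell=s_\ell/(2D)$ and $b'_\ell=\beta_\ell$, and then multiply the last weight and bias by $\kappa$. □

PROOF OF LEMMA 3

*Proof.* Part 1 follows by induction from $\Gamma_\lambda a=\lambda a$ and $\Gamma_\lambda\mathbf 1=0$, since no preactivation is negative.

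For part 2, observe that each step applies one map of the form $\xi\mapsto(\pm\lambda\xi+\mu)^+$ to all four entries. The entries therefore stay in monotone order, and equal entries stay equal. They are distinct at the end, and hence at all times. Thus, in each step, at most one preactivation is non-positive, and it belongs to an outer entry.

The gap between the two middle entries is consequently multiplied by exactly $\lambda$ in each step. Comparing the first and last gaps gives $\kappa=1$.

The gap between the two outer entries is multiplied by at most $\lambda$, with equality only if no preactivation is negative. It starts at $6\rho$ and ends at $6\lambda^d\rho$, so equality holds in every step. By induction, the preactivation in step $\ell$ is $\sigma_\ell\lambda^\ell\rho a+\beta_\ell\mathbf 1$. Its nonnegativity gives $\beta_\ell\ge3\lambda^\ell\rho$. □

PROOF OF LEMMA 6

*Proof.* We first express one machine step as a ReLU network, and then place this network in the ring.

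*Encoding.* Let $Q$ be the set of states. We use a nonnegative vector $\xi=(\zeta,\epsilon,q_1,q_2,(\chi_s)_{s\in Q})$. Here $\zeta$ holds the unread input, $\epsilon$ records invalid digits, and $\chi$ is the indicator vector of the current state. Following Siegelmann & Sontag (1995), a stack with content $h_1\cdots h_k$, top first, is stored as $q=\sum_j(2h_j+1)4^{-j}\in[0,1]$. Pushing and popping a bit $h$ are the affine maps $q\mapsto(q+2h+1)/4$ and $q\mapsto4q-2h-1$.

*One step.* We define a map $\Phi(\xi,p)$, where $p$ is an additional real input. Let $\operatorname{sat}(x)=x^+-(x-1)^+$. The following quantities are piecewise linear functions of one input each, and thus affine combinations of the units of a first hidden layer:

$$\begin{gathered}
b=\operatorname{sat}(3\zeta-1),\qquad f=\min(b,1-b),\qquad\pi=\operatorname{sat}(p-100),\\
n_i=\operatorname{sat}(4q_i),\qquad t_i=\operatorname{sat}(4q_i-2)\qquad(i=1,2).
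\end{gathered}$$

Put $B_0=1-b$ and $B_1=b$, as well as $S_{i,\bot}=1-n_i$, $S_{i,0}=n_i-t_i$ and $S_{i,1}=t_i$. For a correctly encoded stack, the last three values indicate whether it is empty, has top $0$ or has top $1$.

For each case $\vartheta=(s,h,k_1,k_2)\in Q\times\{0,1\}\times\{\bot,0,1\}^2$ of the transition function, the second hidden layer computes

$$g_\vartheta=(\chi_s+B_h+S_{1,k_1}+S_{2,k_2}-3)^+.$$

It also computes the start flag $\iota=(1-\sum_s\chi_s)^+$. Let $\operatorname{next}(\vartheta)$ be the new state in case $\vartheta$, and let $\operatorname{op}_{\vartheta,i}$ be the affine map applied to stack $i$. The output of $\Phi$ is

$$\begin{aligned}
\zeta'&=(3\zeta-2b)^++(\pi+\iota-1)^+,&\epsilon'&=\epsilon+f,\\
q_i'&=\sum_\vartheta\big(\operatorname{op}_{\vartheta,i}(q_i)-3(1-g_\vartheta)\big)^+,\qquad&\chi'_s&=[s=\text{start}]\,\iota+\sum_{\operatorname{next}(\vartheta)=s}g_\vartheta.
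\end{aligned}$$

Nonnegative values can be copied through a ReLU layer. Hence $\Phi$ is computed by three hidden layers followed by an affine map, with rational coefficients, and its output is nonnegative. We include copies of $\epsilon$ and $\chi_{\mathrm{accept}}$ in the third hidden layer.

*Iteration.* Let $\xi_0=0$ and $\xi_{T+1}=\Phi(\xi_T,\hat p_T)$, where $\hat p_0=100+z$ and the later $\hat p_T$ are arbitrary. In the first iteration, $\iota=1$ and all $g_\vartheta$ vanish. So $\xi_1$ encodes the initial configuration, with $\zeta=z$ and $\epsilon=0$.

Suppose that $\xi_T$ encodes a configuration, with $\zeta\in[0,1]$ and $\epsilon=0$. Then $\iota=0$, so $\hat p_T$ has no effect. There are two cases.

- If $\zeta\in(1/3,2/3)$, then $f>0$. Since $\epsilon$ never decreases, it is positive from then on.
- Otherwise, $b$ is the bit with $\zeta\in I_b$, and we have $f=0$ and $\zeta'=3\zeta-2b\in[0,1]$. The applicable $g_\vartheta$ is $1$ and all others are $0$. Every $\operatorname{op}_{\vartheta,i}$ is at most $3$ on $[0,1]$, so only the applicable case contributes to $q'_i$. Thus $\xi_{T+1}$ encodes the configuration reached by reading $b$.

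By induction, $\xi_{T+1}$ has $\epsilon=0$ exactly when $z\in I_\omega$ for some $\omega\in\{0,1\}^T$. In that case, it encodes the configuration after reading $\omega$.

*Embedding in the ring.* Let $m$ be two more than the maximum of the dimension of $\xi$ and the widths of the hidden layers. We apply Lemma 5 with $\tau=(0,0)$, taking the first two rows of every $A_j$ to be zero. By (1), for all $\ell\ge1$,

$$y_1^{(\ell)}=\Lambda p_{\ell-1}+3,\qquad y_2^{(\ell)}=3.$$

Using the constant $y_2^{(\ell)}$, each remaining row can produce any rational affine function of $y^{(\ell)}$ as its preactivation whenever $\ell\ge1$.

We maintain the invariant that coordinates $3,4,\dots$ of $y^{(4T+1)}$ hold $\xi_T+3\cdot\mathbf 1$. This is true for $T=0$, because $y^{(1)}=\Lambda p_0e_1+3\cdot\mathbf 1$. Under the invariant, both $\xi_T$ and $\hat p_T:=p_{4T}$ are fixed affine functions of $y^{(4T+1)}$. We can therefore choose $A_1,A_2,A_3$ to compute the three hidden layers of $\Phi$, and $A_0$ to compute its output plus $3\cdot\mathbf 1$. This last vector is positive and so is unchanged by ReLU, which preserves the invariant.

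Let $o_1,o_2$ be the coordinates of group $0$ that hold the copies of $\epsilon$ and $\chi_{\mathrm{accept}}$. At step $4T+4$, they hold these entries of $\xi_T$. Step $4$ therefore reports on $\xi_0=0$, and step $4T+8$ reports on $\xi_{T+1}$. Both assertions of the lemma follow. □
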